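# The Dimension of Data and the Spectra of Covariance Tensor Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local principal component analysis infers dimension from the eigenvalue ratios of localized covariance tensors, and its guarantees assume that the data lie near a manifold. We prove converse theorems for arbitrary probability measures. At almost every non-atomic point, if the effective rank of the Gaussian covariance tensor field tends to a number $q\ge2$ as the scale shrinks, then $q$ is an integer and equals the local dimension of the measure. Without any convergence assumption, the lower limit of the effective rank for the truncation kernel is at most $36s+38$, where $s$ is the lower local dimension, whatever the ambient dimension. For connected data with controlled coarse growth, a spectrum that is nearly constant in location and scale, and not nearly of rank one, forces the data to lie near a closed manifold. The main tool is a rigidity theorem obtained by continuing the covariance field to complex base points.

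## 1. Introduction

Local principal component analysis (PCA) reads the dimension of data from the shape of a covariance ellipsoid [11]. Díaz Martínez, Mémoli and Mio [8] gave this practice a general setting by attaching a multiscale covariance tensor field (CTF) to every probability measure on $\mathbb R^d$. They proved that CTFs are stable, computed their spectra on curves and surfaces, and used eigenvalue ratios to assign a dimension to data. These ratios are defined for general measures, so one may ask what they mean when no manifold is assumed. Can they settle at a fractional dimension? Can they settle at a wrong one? Is a plateau across scales evidence of a manifold?

Existing guarantees for local PCA start from a manifold and deduce the spectrum [16, 17]. A local participation ratio has been proposed as a real-valued dimension and compared with the correlation dimension [23]. Results that produce a manifold require two-sided closeness to planes [10, 24]. In recent work on certifying the manifold hypothesis, Choi [5] notes that stability of a local SVD across scales does not itself verify that condition.

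The closest theorems belong to geometric measure theory. Marstrand [18] proved that positive finite densities exist only in integer dimensions, and Preiss [22] proved that they imply rectifiability; see also [21]. Later criteria assume control of the masses of balls [7], of centers of mass together with densities [26], of the distance to planes or flat measures of a prescribed dimension [2, 3, 6], or of the self-similarity of the entire rescaled measure [1]. Eigenvalue ratios supply none of these directly. They discard the size and orientation of the ellipsoid, and they depend nonlinearly on the measure.

**Contributions and organization.** Section 2 contains definitions and examples. Section 3 shows that one nondegenerate algebraic relation satisfied by a Gaussian CTF, at one scale, forces the measure to have a density. Section 4 deduces that, for every measure, the effective rank can linger near a value greater than one only where the data look flat or look like a point.

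Section 5 contains the main result, an analogue of Marstrand's theorem for local PCA: a limiting effective rank $q\ge2$ is an integer and is the true local dimension (Theorem 3). It also gives an inequality between effective rank and dimension that requires no convergence and is optimal up to absolute constants (Theorem 4). Section 6 shows that a spectral plateau forces manifold structure, even for finite data (Theorem 5).

A CTF measures covariation about the base point, whereas ordinary local PCA measures it about the local mean. Integrality holds for both. Correctness of the dimension fails for the second (Example 2).

## 2. Covariance Spectra

### 2.1 Preliminaries

Balls are open, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. Throughout, $\alpha$ is a Borel probability measure on $\mathbb R^d$ that is not a point mass. A nonzero Borel measure $\nu$ is *tempered* if $\nu(B(0,R))$ grows at most polynomially in $R$. The local dimensions $\underline\dim(\nu,x)$ and $\overline\dim(\nu,x)$ are the lower and upper limits of $\log\nu(B(x,r))/\log r$ as $r\to0$.

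**Definition 1.** For tempered $\nu$, put $w=e^{-|y-x|^2/2\sigma^2}$ and
$$Z_\nu(x,\sigma)=\int w\,\nu(dy),\qquad \Sigma_\nu(x,\sigma)=\int (y-x)^{\otimes2}\,w\,\nu(dy).$$
With $m=Z_\nu^{-1}\int y\,w\,\nu(dy)$, the *centered* and *truncated* fields are
$$\Sigma^c_\nu(x,\sigma)=\int (y-m)^{\otimes2}\,w\,\nu(dy),\qquad \Sigma^\chi_\nu(x,r)=\int_{B(x,r)}(y-x)^{\otimes2}\,\nu(dy).$$

Up to scalar factors, $\Sigma$ and $\Sigma^\chi$ are the CTFs of [8] for the Gaussian and truncation kernels. The fields $Z,\Sigma,\Sigma^c$ are real analytic in $(x,\sigma)$.

**Definition 2.** The *spectrum* $\lambda(S)$ of a nonzero positive semidefinite matrix $S$ is the list $\lambda_1\ge\dots\ge\lambda_d$ of eigenvalues of $S/\operatorname{tr}S$. Its *effective ranks* are
$$\varrho_p(S)=\Big(\sum_i\lambda_i^p\Big)^{-1/(p-1)}\quad(p=2,3,\dots),\qquad \varrho_\infty(S)=\frac{\operatorname{tr}S}{\|S\|}.$$

Thus $\varrho_2$ is the participation ratio and $\varrho_\infty$ is the usual effective rank. Note that $\varrho_p\le\varrho_\infty^{p/(p-1)}$. An orthogonal projection of rank $k$ has spectrum $u_k=(1/k,\dots,1/k,0,\dots,0)$, and all its effective ranks equal $k$.

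**Definition 3.** A nonconstant homogeneous polynomial $\Phi$ on symmetric matrices is *elliptic* if $\Phi(v\otimes v)\ne0$ for every real $v\neq0$.

For $q>1$, the polynomials
$$\Phi_{p,q}(S)=\operatorname{tr}(S^p)-q^{1-p}(\operatorname{tr}S)^p,\qquad \Phi_{\infty,q}(S)=\det\big(qS-(\operatorname{tr}S)I\big)$$
are elliptic and vanish when $\varrho_p(S)=q$. They vanish on a projection of rank $k$ only if $k\in\{0,q\}$. For a spectrum $\lambda\ne u_1$, the nonnegative polynomial
$$\Phi_\lambda(S)=\sum_{j=1}^d(\operatorname{tr}S)^{2(d-j)}\Big(\operatorname{tr}(S^j)-(\operatorname{tr}S)^j\sum_i\lambda_i^j\Big)^2$$
is elliptic. It vanishes at $S\ge0$ exactly when $S=0$ or $\lambda(S)=\lambda$.

**Example 1 (Lines and finite sets).** Every measure on a line has effective rank one on its support, whatever its dimension. The uniform measure on the vertices of a regular $k$-simplex has $\varrho_\infty(\Sigma)=2k/(k+1)$ at every vertex and scale. For the vertices of a $k$-cube, $\varrho_\infty(\Sigma)\to k$ as $\sigma\to0$. Thus rank one and atoms must be treated as exceptions.

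**Example 2 (Centered PCA can be wrong at all small scales).** Let $\ell_n=e^{-n^2}$, let $\beta$ be the law of $\sum_{n\ge1}b_n\ell_n$ for independent fair bits $b_n$, and let $\alpha=\beta^{\otimes k}$. This measure has no atoms and has local dimension zero. Nevertheless, $\lambda(\Sigma^c_\alpha(x,\sigma))\to u_k$ uniformly on its support.

To see this, let $t\in\operatorname{supp}\beta$ and $\ell_{n+1}/(n+1)<\sigma\le\ell_n/n$. Points that differ from $t$ in one of the first $n$ digits contribute $O(e^{-n^2/3})$ to the weighted mass and $O(\ell_n^2e^{-n^2/3})$ to the second moment. These are negligible against $2^{-n}$ and $2^{-n}\ell_{n+2}^2$, respectively. On the remaining points, the weight is $1+o(1)$ times either $1$ or $a=e^{-\ell_{n+1}^2/2\sigma^2}$, according to digit $n+1$. The weighted variance is therefore
$$(1+o(1))\Big(\frac{a}{(1+a)^2}\,\ell_{n+1}^2+\frac14\sum_{j\ge n+2}\ell_j^2\Big),$$
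uniformly in $t$. The matrix $\Sigma^c_\alpha/Z_\alpha$ is diagonal with $k$ such entries.

### 2.2 Views and Tangent Measures

The *view* $\nu_{x,\sigma}$ is the image of $\nu/Z_\nu(x,\sigma)$ under $y\mapsto(y-x)/\sigma$. We have $(\nu_{x,\sigma})_{y,t}=\nu_{x+\sigma y,\sigma t}$. Each covariance field of $\nu_{x,\sigma}$ at $(y,t)$ is a positive multiple of that of $\nu$ at $(x+\sigma y,\sigma t)$.

Let $\mathcal T$ be the set of tempered measures with $Z_\nu(0,1)=1$. With $g(y)=e^{-|y|^2/2}$, give it the Wasserstein metric $\mathsf d(\nu,\nu')=W_2(g\nu,g\nu')$. Convergence in $\mathcal T$ implies vague convergence. The quantities $\Sigma_\nu(0,1)$, $\Sigma^c_\nu(0,1)$ and $D(\nu):=\operatorname{tr}\Sigma_\nu(0,1)$ are continuous in $\nu$.

The space $\mathcal T$ is the union of the sets
$$\mathcal T_M=\{\nu\in\mathcal T: Z_\nu(0,t)\le Mt^M\text{ for all }t\ge1\},\qquad M\ge1 .$$
On $\mathcal T_M$ we have $\nu(B(0,R))\le2MR^M$ for $R\ge1$, so Gaussian tails are uniformly small. Hence $\mathcal T_M$ is compact. Vague convergence within it implies convergence of views and locally uniform convergence of $Z,\Sigma,\Sigma^c$.

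Let $\mathcal F_k\subset\mathcal T$ consist of the normalized Lebesgue measures on $k$-dimensional linear subspaces, with $\mathcal F_0=\{\delta_0\}$. Elements of $\mathcal F=\bigcup_k\mathcal F_k$ are called *flat*. We write $\operatorname{Tan}(\nu,x)$ for the set of limits of sequences $\nu_{x,\sigma_j}$, with $\sigma_j\to0$, that stay in a single $\mathcal T_M$.

Differentiating $Z$ in $\sigma$ gives
$$\log\frac{Z_\nu(x,1)}{Z_\nu(x,e^{-T})}=\int_0^TD(\nu_{x,e^{-s}})\,ds. \tag{1}$$
Since $\nu(B(x,\sigma))\le2Z_\nu(x,\sigma)$, it follows that
$$\underline\dim(\nu,x)\ge\liminf_{T\to\infty}\frac1T\int_0^TD(\nu_{x,e^{-s}})\,ds. \tag{2}$$

We use three standard facts; see [19] for the measure theory and [4] for (F3).

- **(F1)** $\overline\dim(\nu,x)\le d$ for $\nu$-almost every $x$.
- **(F2)** Almost every point $x$ of a Borel set $G$ is a $\nu$-density point. Suppose that $\nu_{x,\sigma_j}\to\nu'$ at such a point, with $\sigma_j\to0$, and put $G_j=(G-x)/\sigma_j$. Then $\nu_{x,\sigma_j}(B(0,R)\setminus G_j)\to0$ for all $R$, so every point of $\operatorname{supp}\nu'$ is a limit of points of $G_j$. In particular, if $G$ is a submanifold, then $\nu'$ is supported on $T_xG$.
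- **(F3)** The zero set of a nonzero real analytic function on $\mathbb R^k$ is a countable union of embedded submanifolds of dimension less than $k$.

Tangent measures of polynomial growth were also used in [25]. The next lemma provides them.

**Lemma 1.** Suppose $\overline\dim(\nu,x)\le\kappa<M$ and $Z_\nu(x,\sigma)=O(\sigma^M)$ as $\sigma\to\infty$. The set of $s>0$ such that
$$Z_\nu(x,te^{-s})\le t^MZ_\nu(x,e^{-s})\quad\text{for all }t\ge1$$
has lower asymptotic density at least $1-\kappa/M$.

*Proof.* Put $u(s)=\log Z_\nu(x,e^{-s})+Ms$ and $U(s)=\sup_{s'\le s}u(s')<\infty$. The set in question is $\{s>0:u(s)=U(s)\}$. Since $u'\le M$, the function $U$ is $M$-Lipschitz, and it is locally constant where $u<U$. The claim follows from $U(T)\ge u(T)\ge(M-\kappa-o(1))T$. ∎

## 3. Rigidity of Covariance Fields

**Theorem 1 (Rigidity at a Single Scale).** Let $\Phi$ be elliptic, and let $\nu$ be a tempered measure supported in an affine subspace $L$ of dimension $k\ge1$. Suppose that either

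(a) $\Phi(\Sigma_\nu(x,1))=0$ for all $x\in L$; or

(b) $\Phi(\Sigma^c_\nu(x,1))=0$ for all $x\in L$, and $\operatorname{supp}\nu$ affinely spans $L$.

Then $\nu$ has a continuous density with respect to Lebesgue measure on $L$.

The idea is that a measure without such a density has, at some complex base point, a covariance tensor that is nearly of rank one. The touching argument in (b) is of the kind used for holomorphic solutions of linear equations [27].

*Proof.* We may take $L=\mathbb R^k$ and restrict $\Phi$ to $k\times k$ matrices. The function
$$F(\zeta)=\int e^{\zeta\cdot y}g(y)\,\nu(dy),\qquad \zeta=x+i\xi\in\mathbb C^k,$$
is entire, where the dot product is bilinear. It satisfies
$$\log|F(x+i\xi)|-|x|^2/2\le\log Z_\nu(x,1)\le C\log(2+|x|). \tag{3}$$
Write $\Lambda$ for a local branch of $\log F$.

(a) For real $x$,
$$\Sigma_\nu(x,1)=Z_\nu(x,1)\big(\nabla^2\Lambda+(\nabla\Lambda-x)^{\otimes2}\big).$$
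By analytic continuation,
$$\Phi\big(\nabla^2\Lambda(\zeta)+(\nabla\Lambda(\zeta)-\zeta)^{\otimes2}\big)=0\quad\text{wherever }F(\zeta)\ne0. \tag{4}$$

Fix $\xi_0\in\mathbb R^k$ and set
$$\psi=\sqrt{1+|x|^2+|\xi-\xi_0|^2},\qquad H=\log|F|-|x|^2/2-\psi .$$
By (3), $H$ attains its maximum at a point $\zeta=x+i\xi$ where $F\ne0$. There, the Cauchy–Riemann equations give
$$\operatorname{Re}\nabla\Lambda=x+\nabla_x\psi,\qquad \operatorname{Im}\nabla\Lambda=-\nabla_\xi\psi .$$
Hence $|\nabla\Lambda-x|\le1$.

Since $\nabla^2\psi\le I$, the second-order condition gives $\operatorname{Re}(w\cdot\nabla^2\Lambda\,w)\le2|w|^2$ for every $w\in\mathbb C^k$. Replacing $w$ by $e^{i\theta}w$ yields $|w\cdot\nabla^2\Lambda\,w|\le2|w|^2$. Thus (4) reads
$$\Phi\big(-\xi\otimes\xi+O(1+|\xi|)\big)=0 .$$
Ellipticity and homogeneity force $|\xi|\le R$, with $R$ independent of $\xi_0$.

At the maximum we therefore have $\psi\ge(|x|+|\xi_0|-R)/2$. By (3),
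$$\log|F(i\xi_0)|-1=H(i\xi_0)\le H(\zeta)\le C'-|\xi_0|/2 .$$
The Fourier transform of $g\nu$ decays exponentially, and Fourier inversion gives a continuous density.

(b) Since $\Sigma^c_\nu(x,1)=Z_\nu(x,1)\nabla^2\Lambda(x)$, we have
$$\Phi(F\nabla^2F-\nabla F\otimes\nabla F)=0\quad\text{on }\mathbb C^k. \tag{5}$$
We show that $F$ has no zeros. Choose $\eta>0$ so that $\Phi(v\otimes v)\ne0$ whenever $|\operatorname{Re}v|=1$ and $|\operatorname{Im}v|\le\eta$.

If $F$ has zeros, let $\zeta_1$ minimize the proper function $\psi=|\xi|+\eta\sqrt{1+|x|^2}$ among them. It is not real, because $F>0$ on $\mathbb R^k$. So $\psi$ is smooth at $\zeta_1$, with differential $w\mapsto\operatorname{Im}(v\cdot w)$ for a vector $v$ of the kind just described.

Let $F_n(w)=\lim_{\tau\downarrow0}\tau^{-n}F(\zeta_1+\tau w)$, with $n\ge1$, be the first nonzero homogeneous term of $F$ at $\zeta_1$. By minimality and Hurwitz's theorem, $F_n$ has no zeros in $\{\operatorname{Im}(v\cdot w)<0\}$. By homogeneity it has none off the hyperplane $v\cdot w=0$. Hence $F_n=c(v\cdot w)^n$ with $c\neq0$. Equation (5) passes to $F_n$, but
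$$F_n\nabla^2F_n-\nabla F_n\otimes\nabla F_n=-nc^2(v\cdot w)^{2n-2}\,v\otimes v .$$
This contradicts $\Phi(v\otimes v)\ne0$.

Thus $\Lambda$ is entire. By (3) and the Borel–Carathéodory inequality, it is a polynomial of degree at most two. So $g\nu$ is a multiple of a Gaussian law, which is nondegenerate because its support spans $L$. ∎

**Lemma 2.** If a tempered measure $\nu$ has an atom at $y$, then $\lambda(\Sigma_\nu(z,|z-y|))\to u_1$ as $z\to y$, $z\ne y$.

*Proof.* Put $t=|z-y|$. The atom contributes to $t^{-2}\Sigma_\nu(z,t)$ a rank-one matrix of trace $e^{-1/2}\nu(\{y\})$. The rest tends to zero by dominated convergence. ∎

We now classify measures with constant spectrum. The use of Gaussian integrals to place a support inside an analytic set is due to Kirchheim and Preiss [15].

**Proposition 1.** Let $\lambda\ne u_1$, let $\nu$ be tempered and without atoms, and suppose that
$$\mathcal Z=\{x:\lambda(\Sigma_\nu(x,\sigma))=\lambda\text{ for all }0<\sigma\le1\}$$
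contains $\operatorname{supp}\nu$. Then $\lambda=u_k$ for some $k\ge2$, the set $\mathcal Z$ is an affine $k$-plane, and $\nu$ has a density on $\mathcal Z$ that is a polynomial of degree at most two.

*Proof.* By analyticity in $\sigma$, the spectrum equals $\lambda$ on $\mathcal Z\times(0,\infty)$. For the same reason, $\mathcal Z$ is the zero set of the analytic function $x\mapsto\int_{1/2}^1\Phi_\lambda(\Sigma_\nu(x,\sigma))\,d\sigma$. By (F3), $\nu$ gives positive mass to a submanifold $N\subset\mathcal Z$, possibly $\mathbb R^d$ itself. Its dimension $k$ is positive, since $\nu$ has no atoms.

By (F1), (F2) and Lemma 1, there are $x\in N$ and $\nu'\in\operatorname{Tan}(\nu,x)$ supported on $T_xN$. Every point of $T_xN$ is a limit of rescaled points of $N$, so $\Phi_\lambda(\Sigma_{\nu'})=0$ on $T_xN\times(0,\infty)$. By Theorem 1, $\nu'$ has a continuous density on $T_xN$. Where this density is positive, the spectrum tends to $u_k$ as $\sigma\to0$. Thus $\lambda=u_k$ and $k\ge2$.

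The rank of $\Sigma_\nu(z,1)$ is the dimension of the affine span of $\{z\}\cup\operatorname{supp}\nu$. So $\operatorname{supp}\nu$ spans a $k$-plane $L$, and $\mathcal Z\subset L$. As $N$ is open in $L$, analyticity gives $\mathcal Z=L$.

On $L\cong\mathbb R^k$ we have $\Sigma_\nu=\sigma^2Z_\nu I+\sigma^4\nabla^2Z_\nu$, so $\nabla^2Z_\nu=\phi I$ for a function $\phi$. For $i\ne j$, $\partial_j\phi=\partial_i(\partial_i\partial_jZ_\nu)=0$. Hence $(2\pi\sigma^2)^{-k/2}Z_\nu(\cdot,\sigma)$ is a polynomial of degree at most two. So is its distributional limit $\nu$ as $\sigma\to0$. ∎

## 4. Spectra Across Scales

Fix $p\in\{2,3,\dots,\infty\}$, and let $S$ denote either $\Sigma$ or $\Sigma^c$.

**Theorem 2 (No Plateau Without Flatness).** For every $\delta>0$ there are $\varepsilon,T>0$, depending only on $d,p,\delta$, with the following property. Let $\alpha$ be arbitrary, let $q\ge1+\delta$, and let $J$ be a bounded interval of length at least $T$. If $X$ has law $\alpha$, and $s$ is independent and uniform on $J$, then
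$$\mathbb P\Big(\big|\varrho_p(S_\alpha(X,e^{-s}))-q\big|\le\varepsilon\ \text{ and }\ \mathsf d(\alpha_{X,e^{-s}},\mathcal F)\ge\delta\Big)\le\delta .$$

In particular, this applies to empirical measures. The proof uses a Gaussian version of the tangent distributions of Mörters and Preiss [20] and Hochman [12]; see also [14]. The principle that their origin is a typical point, and its combination with recurrence, come from that theory. We prove the form we need, using the noisy observation process familiar from stochastic localization [9].

Let $\gamma$ be the standard Gaussian law. For bounded Borel $f$ on $\mathcal T$, define
$$\mathcal Rf(\nu)=\int\frac1{Z_\nu(u,1)}\int f(\nu_{y,1})\,e^{-|y-u|^2/2}\,\nu(dy)\,\gamma(du).$$
This Markov operator observes the origin with Gaussian noise and then resamples it.

**Definition 4.** A probability law $P$ on $\mathcal T$ is *stationary* if it is invariant under $\mathcal R$ and under all maps $\nu\mapsto\nu_{0,t}$, $t>0$. A measure $\nu\in\mathcal T$ is *recurrent* if $\nu_{0,e^{-n_j}}\to\nu$ for some integers $n_j\to\infty$.

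By Poincaré's recurrence theorem, a stationary law is carried by recurrent measures.

**Proposition 2.** If $P$ is stationary and $\Phi$ is elliptic, then $P$-almost every $\nu$ with $\Phi(S_\nu(0,1))=0$ is flat.

*Proof.* Let $\mathcal B$ be the Borel set of recurrent, non-flat $\nu$ with $\Phi(S_\nu(0,1))=0$. We claim that, for every $\nu\in\mathcal T$, we have $\nu_{y,1}\notin\mathcal B$ for $\nu$-almost every $y$. This gives $\mathcal R1_{\mathcal B}=0$, and hence $P(\mathcal B)=0$.

Let $L$ be the affine span of $\operatorname{supp}\nu$. The claim is clear if $L$ is a point. Otherwise consider the analytic function $\phi(y)=\Phi(S_\nu(y,1))$ on $L$.

Suppose $\phi\equiv0$. By Theorem 1, $\nu$ has a continuous density, which is positive at $\nu$-almost every $y$. At such $y$, the views $\nu_{y,\sigma}$ tend to a flat measure as $\sigma\to0$. Thus $\nu_{y,1}$ is flat if it is recurrent.

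Suppose $\phi\not\equiv0$. By (F2) and (F3), at $\nu$-almost every zero $y$ of $\phi$, all limits of $\nu_{y,\sigma}$ as $\sigma\to0$ are supported in a proper subspace of $L-y$. The support of $\nu_{y,1}$ spans $L-y$, so $\nu_{y,1}$ is not recurrent. ∎

Let $P_{\alpha,J}$ be the law of $\alpha_{X,e^{-s}}$ in Theorem 2. For fixed $x$, let $P_{x,T}$ be the law of $\alpha_{x,e^{-s}}$ with $s$ uniform on $[0,T]$.

**Lemma 3.** (a) Every sequence $P_{\alpha_j,J_j}$ with $|J_j|\to\infty$ has a subsequence converging weakly to a stationary law.

(b) For $\alpha$-almost every $x$, every sequence $P_{x,T_j}$ with $T_j\to\infty$ has a subsequence converging weakly to a stationary law carried by $\operatorname{Tan}(\alpha,x)$.

*Proof.* Call $f$ *regular* if it is bounded, and continuous on each $\mathcal T_M$. Then $\mathcal Rf$ and $\nu\mapsto f(\nu_{y,t})$ are regular too. Suppose that
$$\lim_{M\to\infty}\liminf_jP_j(\mathcal T_M)=1. \tag{6}$$
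By Prokhorov's theorem, a subsequence converges weakly. Integrals of regular functions converge along it, as one sees by extending $f|_{\mathcal T_M}$ continuously with the same bound. In both (a) and (b), limits are invariant under dilation because the averaging intervals grow. It remains to check (6), invariance under $\mathcal R$, and the last assertion of (b).

(a) On a grid cube $Q$ of side $\sigma$, we have $Z_\alpha(\cdot,\sigma)\ge e^{-d/2}\alpha(Q)$. Hence, for $t\ge1$,
$$\mathbb E\,\frac{Z_\alpha(X,t\sigma)}{Z_\alpha(X,\sigma)}\le e^{d/2}\sup_y\sum_Q\sup_{x\in Q}e^{-|x-y|^2/2t^2\sigma^2}\le C_dt^d .$$
So $\sum_{n\ge0}2^{-n(d+1)}Z_\nu(0,2^n)$ has uniformly bounded mean under the laws $P_{\alpha,J}$. Markov's inequality gives (6).

If $Y=X+\sigma U$ with $U\sim\gamma$ independent, Bayes' formula gives
$$\mathcal Rf(\alpha_{X,\sigma})=\mathbb E\big[\,\mathbb E[f(\alpha_{X,\sigma})\mid Y]\,\big|\,X\big]. \tag{7}$$
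Thus each $P_{\alpha,J}$ is $\mathcal R$-invariant, and so are the limits.

(b) By (F1) and Lemma 1, for almost every $x$ we have $\liminf_TP_{x,T}(\mathcal T_M)\ge1-d/M$ for all $M>d$. This gives (6). It also shows that any limit gives mass at least $1-d/M$ to the closure of $\{\alpha_{x,\sigma}:\sigma<1/n\}\cap\mathcal T_M$, for each $n$. Hence limits are carried by $\operatorname{Tan}(\alpha,x)$.

Take $f_0$ in a countable measure-determining family of bounded continuous functions, and take a rational $\eta>0$. The function $f(\nu)=\int f_0(\nu_{\eta u,1})\,\gamma(du)$ is regular and satisfies
$$|f(\alpha_{x,\sigma})-f(\alpha_{x',\sigma})|\le C|x-x'|/\sigma .$$
Let $B$ be a Brownian motion independent of $X$, put $Y_s=X+B_{e^{-2s}}$, and let $\mathcal G_s$ be generated by $(Y_r)_{r\le s}$. The conditional law of $X$ given $\mathcal G_s$ depends only on $Y_s$. Set
$$\xi_s=f(\alpha_{X,e^{-s}})-\mathbb E[f(\alpha_{X,e^{-s}})\mid\mathcal G_s].$$

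For $s'>s$, replacing $X$ by $Y_{s'}$ in the first term makes $\xi_s$ measurable with respect to $\mathcal G_{s'}$, at an $L^1$ cost of $Ce^{s-s'}$. Since $\xi_{s'}$ is bounded and $\mathbb E[\xi_{s'}\mid\mathcal G_{s'}]=0$, we obtain $|\mathbb E\,\xi_s\xi_{s'}|\le Ce^{-|s-s'|}$. By (7) and Jensen's inequality,
$$\mathbb E\Big(\int(f-\mathcal Rf)\,dP_{X,T}\Big)^2\le\mathbb E\Big(\frac1T\int_0^T\xi_s\,ds\Big)^2\le\frac CT .$$
So $\int(f-\mathcal Rf)\,dP_{X,T}\to0$ almost surely along $T=n^2$, and then along all $T$ by boundedness. For almost every $x$, every limit $P$ therefore satisfies $\int f\,dP=\int\mathcal Rf\,dP$ for all these $f$. Letting $\eta\to0$ gives the same identity for each $f_0$, which proves invariance. ∎

*Proof of Theorem 2.* If the theorem fails for some $\delta$, there are counterexamples with $\varepsilon_j\to0$, $|J_j|\to\infty$ and $q_j\to q>1$. By Lemma 3, we may assume that $P_{\alpha_j,J_j}$ converges to a stationary law $P$. Let $n=\deg\Phi_{p,q}$. For each $\eta>0$, the closed set
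$$\{\nu:\mathsf d(\nu,\mathcal F)\ge\delta,\ \ |\Phi_{p,q}(S_\nu(0,1))|\le\eta\,(\operatorname{tr}S_\nu(0,1))^n\}$$
has $P_{\alpha_j,J_j}$-measure at least $\delta$ for large $j$. It therefore has $P$-measure at least $\delta$. Letting $\eta\to0$ contradicts Proposition 2. ∎

## 5. Effective Rank and Dimension

### 5.1 The Gaussian Kernel

We say that $\phi(s)\to0$ *in density* if $\{s>0:|\phi(s)|>\eta\}$ has asymptotic density zero for every $\eta>0$.

**Theorem 3 (Integrality and Correctness).** Let $S$ be $\Sigma$ or $\Sigma^c$. The following statements hold at $\alpha$-almost every $x$ for which
$$q=\lim_{\sigma\to0}\varrho_p(S_\alpha(x,\sigma))$$
exists and exceeds one.

(i) If $\overline\dim(\alpha,x)>0$, then $q$ is an integer and $\overline\dim(\alpha,x)\le q$.

(ii) If $\delta_0\notin\operatorname{Tan}(\alpha,x)$, then $q$ is an integer,
$$\underline\dim(\alpha,x)=\overline\dim(\alpha,x)=q,$$
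and $\mathsf d(\alpha_{x,e^{-s}},\mathcal F_q)\to0$ in density.

(iii) The hypothesis of (ii) holds automatically if $S=\Sigma$, the point $x$ is not an atom, and $q\ge2^{p/(p-1)}$. For $p=\infty$, the last condition reads $q\ge2$.

No doubling, density or regularity assumption is made. For example, if $\alpha$ has a non-integer local dimension almost everywhere, then almost nowhere does any $\varrho_p$ converge to a number greater than one. Example 2 shows that (iii) is false for $\Sigma^c$.

We need two lemmas. The first uses a martingale argument in the spirit of local entropy averages [13].

**Lemma 4.** For $\alpha$-almost every $x$ and every $\kappa\in[0,d]$, if $(D(\alpha_{x,e^{-s}})-\kappa)^+\to0$ in density, then $\overline\dim(\alpha,x)\le\kappa$.

*Proof.* Constants $C$ depend only on $d$. By Fubini's theorem, after translating $\alpha$ we may assume that almost every $x$ has all coordinates normal in base two.

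Let $Q_n$ be the dyadic cube of side $2^{-n}$ containing $x$. Put $H_n=-\log\alpha(Q_n)$ and $\Delta_n=H_{n+1}-H_n\ge0$. Given $Q_n$, the mean of $e^{\Delta_n}$ is at most $2^d$. The strong law for martingale differences therefore gives, almost everywhere,
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\Delta_n^2\le C. \tag{8}$$

Fix integers $1\le l\le m$, and let $b=\sqrt{2d+2}$. Call $n$ *good* if
$$D(\alpha_{x,\sigma})\le\kappa+1/m\ \text{ for }2^{-n-m-l}\le\sigma\le2^{-n},\qquad B(x,b\,2^{-n-m-l})\subset Q_{n+m}.$$
The weighted mean $\sigma^2D(\alpha_{x,\sigma})$ of $|y-x|^2$ is nondecreasing in $\sigma$. So a value $D>\kappa+1/m$ forces $D>\kappa+1/(2m)$ on an adjacent interval of fixed logarithmic length. The first condition thus fails only for a set of $n$ of density zero. By normality, the second fails on a set of upper density at most $C2^{-l}$.

When $D(\alpha_{x,\sigma})\le d+1$, Markov's inequality gives $\alpha(B(x,b\sigma))\ge Z_\alpha(x,\sigma)/2$. Also, $\alpha(Q_n)\le e^{d/2}Z_\alpha(x,2^{-n})$. By (1), good $n$ satisfy
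$$H_{n+m}-H_n\le\kappa m\log2+Cl .$$

Now sum $H_{n+m}-H_n$ over $n<N$. The total is at least $m(H_N-H_m)$. By (8) and Cauchy–Schwarz, the remaining indices contribute at most $Cm2^{-l/2}N$ for large $N$. Hence
$$\limsup_N H_N/N\le\kappa\log2+Cl/m+C2^{-l/2}.$$
Let $m\to\infty$, then $l\to\infty$, and use $Q_N\subset B(x,\sqrt d\,2^{-N})$. ∎

The second lemma uses the fact that covariation is measured about the base point.

**Lemma 5.** At $\alpha$-almost every $x$ that is not an atom and satisfies $\liminf_{\sigma\to0}\varrho_\infty(\Sigma_\alpha(x,\sigma))\ge2$, no element of $\operatorname{Tan}(\alpha,x)$ has an atom.

*Proof.* By Egorov's theorem, we may assume that $x$ is a density point of a compact set $G$, containing no atoms, on which $\varrho_\infty(\Sigma_\alpha(\cdot,\sigma))\ge2-o(1)$ uniformly. Suppose that $\alpha_j=\alpha_{x,\sigma_j}\to\nu$ within some $\mathcal T_M$, with $\sigma_j\to0$, and that $\nu$ has an atom $y$. Put $G_j=(G-x)/\sigma_j$.

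Every accumulation point $z$ of a sequence $z_j\in G_j$ satisfies $\operatorname{tr}\Sigma_\nu(z,t)\ge2\|\Sigma_\nu(z,t)\|$ for all $t$. By Lemma 2, some closed ball $\bar B$ centered at $y$ contains no such point other than $y$. So the sets $A_j=G_j\cap\bar B$ shrink to $y$. By (F2),
$$\alpha_j(\bar B\setminus A_j)\to0,\qquad \liminf_j\alpha_j(A_j)\ge\nu(\{y\}).$$
Since $G$ contains no atoms, $r_j=\operatorname{diam}A_j$ is positive for large $j$.

Translate a point of $A_j$ to the origin and dilate by $1/r_j$. Along a subsequence, the images of $A_j$ converge to a compact set $\Omega$ of diameter one. The images of $\alpha_j|_{A_j}$ converge to a nonzero finite measure $\mu$ on $\Omega$. If the images of $z_j\in A_j$ tend to $z$, then
$$r_j^{-2}\,\Sigma_{\alpha_j}(z_j,tr_j)\to\Sigma_\mu(z,t).$$
Indeed, the integrand is bounded by $t^2$, so $\bar B\setminus A_j$ contributes $o(1)$. The complement of $\bar B$ contributes $o(1)$ by uniform polynomial growth. Thus $\operatorname{tr}\Sigma_\mu\ge2\|\Sigma_\mu\|$ on $\Omega\times(0,\infty)$.

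Let $m$ and $C$ be the mean and covariance of the normalization of $\mu$. Letting $t\to\infty$ gives
$$\operatorname{tr}C+|z-m|^2\ge2\,\|C+(z-m)^{\otimes2}\|\qquad(z\in\Omega).$$
Put $r=\max_\Omega|z-m|>0$, so that $\operatorname{tr}C\le r^2$. At any maximizer $z=m+re$,
$$2r^2\ge\operatorname{tr}C+r^2\ge2r^2+2\,e\cdot Ce .$$
Hence $\operatorname{tr}C=r^2$, so every point of $\operatorname{supp}\mu$ is a maximizer. It follows that $(z-m)\cdot C(z-m)=0$ on $\operatorname{supp}\mu$. Integration gives $\operatorname{tr}(C^2)=0$, contradicting $\operatorname{tr}C=r^2>0$. ∎

*Proof of Theorem 3.* Take $x$ outside the null sets of Lemmas 3, 4 and 5. By continuity, $\Phi_{p,q}(S_\nu(0,1))=0$ on $\operatorname{Tan}(\alpha,x)$. By Lemma 3 and Proposition 2, every limit of $P_{x,T}$ is carried by
$$(\mathcal F_0\cup\mathcal F_q)\cap\operatorname{Tan}(\alpha,x),$$
where $\mathcal F_q$ is empty if $q$ is not an integer. Therefore $\mathsf d(\alpha_{x,e^{-s}},\mathcal F_0\cup\mathcal F_q)\to0$ in density.

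We have $D=k$ on $\mathcal F_k$. Lemma 4 gives $\overline\dim(\alpha,x)=0$ if $q$ is not an integer, and $\overline\dim(\alpha,x)\le q$ in every case. This proves (i).

Under the hypothesis of (ii), every limit is carried by $\mathcal F_q$, which must then be nonempty. So $q$ is an integer, and the views approach $\mathcal F_q$ in density. Since $D\ge0$, inequality (2) gives $\underline\dim(\alpha,x)\ge q$.

Finally, (iii) follows from $\varrho_p\le\varrho_\infty^{p/(p-1)}$ and Lemma 5. ∎

When the whole spectrum converges, there are no exceptional scales.

**Corollary 1 (Spectral Characterization of Flatness).** For $\alpha$-almost every $x$ that is not an atom, the following are equivalent:

(a) $\lambda(\Sigma_\alpha(x,\sigma))$ converges as $\sigma\to0$, with limit $\lambda$ satisfying $\lambda_1\le1/2$;

(b) $\mathsf d(\alpha_{x,\sigma},\mathcal F_k)\to0$ as $\sigma\to0$, for some $k\ge2$.

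In that case, $\lambda=u_k$.

*Proof.* Continuity shows that (b) implies (a). Assume (a). By Theorem 3, $k=1/\lambda_1$ is an integer and is the local dimension. We may assume that $x$ is a density point of a compact set on which the spectrum converges uniformly, and hence to a continuous limit. By (F2), Lemma 5 and Proposition 1, each $\nu\in\operatorname{Tan}(\alpha,x)$ has a polynomial density of degree at most two on a $k$-plane through the origin.

Let $\mathcal S$ be the set of $\sigma$ such that $Z_\alpha(x,t\sigma)\le t^{k+1}Z_\alpha(x,\sigma)$ for all $t\ge1$. By Lemma 1, it accumulates at zero. A nonconstant nonnegative quadratic density has mass growth $R^{k+2}$, so every limit of views along $\mathcal S$ lies in $\mathcal F_k$.

For small $\sigma\in\mathcal S$, it follows that $D(\alpha_{x,\sigma'})\le k+1$ for $\sigma'\in[\sigma/2,\sigma]$. By (1), this interval lies in $\mathcal S$. Thus $\mathcal S$ contains all small scales, which proves (b). ∎

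### 5.2 The Truncation Kernel

The two kernels are related by
$$\Sigma_\alpha(x,\sigma)=\int_0^\infty\Sigma^\chi_\alpha(x,r)\,\frac r{\sigma^2}\,e^{-r^2/2\sigma^2}\,dr. \tag{9}$$
At a non-isolated point of the support, the share of the trace coming from $r>r_0$ tends to zero with $\sigma$, for each $r_0>0$. So if the tensor $\Sigma^\chi/\operatorname{tr}\Sigma^\chi$ converges, its Gaussian counterpart has the same limit, and the results above apply. The next theorem requires no convergence.

**Theorem 4 (A Bound Independent of the Ambient Dimension).** For $\alpha$-almost every $x$ that is not an atom,
$$\liminf_{r\to0}\varrho_\infty(\Sigma^\chi_\alpha(x,r))\le36\,\underline\dim(\alpha,x)+38 .$$

Uniform measures on cubes show that the factor $36$ cannot be replaced by a number below one.

**Lemma 6.** Let $q\ge4$, and let $\nu$ be tempered and without atoms. Put $V(x,r)=\operatorname{tr}\Sigma^\chi_\nu(x,r)$, and suppose that $q\|\Sigma^\chi_\nu(x,r)\|\le V(x,r)$ for all $x\in\operatorname{supp}\nu$ and $r>0$. Then
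$$E_\nu(r):=\int e^{-|x|^2/r^2}\,V(x,r)\,\nu(dx)\le E_\nu(1)\,r^{(q-2)/18}\qquad(0<r\le1).$$

*Proof.* **Step 1: growth of $V$.** Fix $x\in\operatorname{supp}\nu$. Let $n$ and $m$ be the mass and the center of mass of $B(x,r)$. Since $\Sigma^\chi_\nu(x,r)\ge n(m-x)^{\otimes2}$,
$$V^c(x,r):=\min_z\int_{B(x,r)}|y-z|^2\,\nu(dy)=V(x,r)-n|m-x|^2\ge(1-1/q)V(x,r).$$
Choose $y\in B(x,r)\cap\operatorname{supp}\nu$ with $n|y-m|^2\ge V^c(x,r)$. We have $B(x,r)\subset B(y,2r)\subset B(x,3r)$. The first inclusion gives $\Sigma^\chi_\nu(y,2r)\ge n(m-y)^{\otimes2}$, and hence
$$V(y,2r)\ge qV^c(x,r)\ge(q-1)V(x,r).$$
The second gives
$$V(x,3r)\ge V^c(y,2r)\ge\frac{(q-1)^2}q\,V(x,r)\ge(q-2)V(x,r).$$
Apply this at radius $r/3$ to obtain
$$\int_{B(x,r)}|y-x|^4\,\nu(dy)\ge\frac{r^2}9\cdot\frac{q-3}{q-2}\,V(x,r). \tag{10}$$

**Step 2: symmetrization.** Let $W(\theta,r)=\int e^{-\theta|x|^2}V(x,r)\,\nu(dx)$, which is finite and positive for $\theta>0$. Put $a=|y-x|^2$ and $u=|y|^2-|x|^2$, so that $x\cdot(y-x)=(u-a)/2$. Testing the hypothesis on the vector $x$ gives
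$$-\partial_\theta W\ge\frac q4\iint_{|y-x|<r}e^{-\theta|x|^2}\,(a^2+u^2-2au)\,\nu(dx)\,\nu(dy).$$
Averaging over the exchange of $x$ and $y$ turns $e^{-\theta|x|^2}(u^2-2au)$ into
$$e^{-\theta(|x|^2+|y|^2)/2}\Big(u^2\cosh\frac{\theta u}2-2au\sinh\frac{\theta u}2\Big).$$
This is nonnegative when $\theta a\le1$, because $|\tanh t|\le|t|$. Using (10) and $q(q-3)\ge(q-2)^2$, we get
$$-\partial_\theta W\ge c\,r^2\,W\quad\text{for }\theta\le r^{-2},\qquad c=\frac{q-2}{36}.$$

**Step 3: integration.** For $r<r'$, monotonicity of $V$ gives
$$E_\nu(r')\ge W(r'^{-2},r)\ge E_\nu(r)\exp\big(c(1-r^2/r'^2)\big).$$
Multiplying along finer and finer geometric subdivisions of $[r,1]$ yields $E_\nu(1)\ge r^{-2c}E_\nu(r)$. ∎

*Proof of Theorem 4.* Fix rationals $q\ge4$ and $r_0>0$. Let $G$ be the set of non-atomic points of the support at which $q\|\Sigma^\chi_\alpha(\cdot,r)\|\le\operatorname{tr}\Sigma^\chi_\alpha(\cdot,r)$ for all $r<r_0$. With $c=(q-2)/36$, it suffices to prove $\underline\dim(\alpha,x)\ge c-1$ for almost every $x\in G$.

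By (9) and the triangle inequality, $\liminf_{\sigma\to0}\varrho_\infty(\Sigma_\alpha)\ge q$ on $G$. So, for almost every $x\in G$, Lemma 5 shows that each $\nu\in\operatorname{Tan}(\alpha,x)$ has no atoms. By (F2), $\nu$ satisfies the inequality assumed in Lemma 6 whenever the boundary sphere is $\nu$-null. By left continuity in $r$, it satisfies it for all radii.

Let $P$ be a limit of $P_{x,T}$. Almost every $\nu$ is such a tangent measure and is recurrent, say $\nu_{0,r_j}\to\nu$ with $r_j\to0$. Scaling and lower semicontinuity give
$$E_\nu(r_j)=r_j^2\,Z_\nu(0,r_j)^2\,E_{\nu_{0,r_j}}(1),\qquad \liminf_jE_{\nu_{0,r_j}}(1)\ge E_\nu(1)>0 .$$
By Lemma 6, $Z_\nu(0,r_j)=O(r_j^{c-1})$. Equation (1) and Birkhoff's ergodic theorem then give $\int D\,dP\ge c-1$; this is trivial if the integral is infinite. Since $D$ is continuous and nonnegative, $\liminf_T\int D\,dP_{x,T}\ge c-1$. Inequality (2) completes the proof. ∎

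## 6. Plateaus and Manifolds

The last theorem needs a plateau over only a finite range of scales, so it applies directly to point clouds.

**Theorem 5 (A Plateau Forces Flatness).** Given $d$, $M\ge d+3$ and $\delta>0$, there are $\varepsilon>0$ and $K>1$ with the following property. Let $\alpha$ have compact support $A$, and let $0\le K\sigma_1<\sigma_0\le\operatorname{diam}A$. Assume that:

(a) for each $\tau>\sigma_1$, any two points of $A$ are joined by a chain in $A$ with steps of length at most $\tau$;

(b) $\alpha_{x,\sigma_0}\in\mathcal T_M$ for all $x\in A$;

(c) for some spectrum $\lambda$ with $\lambda_1\le1-\delta$,
$$|\lambda(\Sigma_\alpha(x,\sigma))-\lambda|\le\varepsilon\qquad(x\in A,\ \sigma_1<\sigma\le\sigma_0).$$

Then $|\lambda-u_k|\le\delta$ for an integer $k\ge2$. Moreover, for all $x\in A$ and $K\sigma_1<\sigma\le\sigma_0$, there is a $k$-plane $L$ through $x$ such that, in Hausdorff distance,
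$$d_H\big(A\cap B(x,\sigma),\,L\cap B(x,\sigma)\big)\le\delta\sigma. \tag{11}$$

Condition (a) says that $A$ is a single-linkage cluster at level $\sigma_1$. Condition (b) limits mass growth only above the plateau. Condition (c) specifies neither a dimension nor a spectral gap.

*Proof.* We may decrease $\delta$ so that distinct $u_k$ are more than $2\delta$ apart.

We claim that, for suitable $\varepsilon$ and $K$, the following holds. Suppose $x\in A$, $K\sigma_1<\sigma\le\sigma_0$ and $\alpha_{x,\sigma}\in\mathcal T_M$. Then both conclusions hold at $(x,\sigma)$ for some $k\ge2$, and
$$D(\alpha_{x,t\sigma})\le d+3\qquad(1/2\le t\le1). \tag{12}$$

The claim implies the theorem. By (1) and (12), $\alpha_{x,t\sigma}\in\mathcal T_M$ for $1/2\le t\le1$. So we can descend from $\sigma_0$ through all scales above $K\sigma_1$. The integer $k$ is determined by $\lambda$ and is therefore the same throughout.

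Suppose the claim fails along a sequence with $\varepsilon_j\to0$ and $K_j\to\infty$. Pass to a subsequence along which:

- the views converge to some $\nu\in\mathcal T_M$;
- the spectra in (c) converge to some $\lambda\ne u_1$;
- the rescaled supports converge locally, in the Hausdorff sense, to a closed set $\Omega$.

Then $\{0\}\cup\operatorname{supp}\nu\subset\Omega$, and $\Phi_\lambda(\Sigma_\nu)=0$ on $\Omega\times(0,1]$.

Every point of the $j$th rescaled support starts a chain, with steps at most $1/K_j$, that reaches distance $1/2$. So $\Omega$ has no isolated points, and Lemma 2 shows that $\nu$ has no atoms. By Proposition 1, $\lambda=u_k$, the set $\Omega=\operatorname{supp}\nu$ is a $k$-plane, and $\nu$ has a polynomial density of degree at most two.

It follows that $Z_\nu(0,t)=t^k(c_0+c_2t^2)$ with $c_0,c_2\ge0$. Hence $D(\nu_{0,t})\le k+2$. All assertions of the claim therefore hold for large $j$, a contradiction. ∎

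Two known theorems turn (11) into manifold structure when $\delta$ is small in terms of $d$. If (11) holds at all points and all small scales, then $A$ is a topological $k$-manifold [24]. If it holds at all points and one scale $\sigma$, then $A$ is within Hausdorff distance $5\delta\sigma$ of a smooth closed $k$-submanifold of reach at least $\sigma/3$ [10, Theorem 2].

**Corollary 2.** In Theorem 5, let $\delta$ be small in terms of $d$. For every $\sigma\in(K\sigma_1,\sigma_0]$, the set $A$ is within Hausdorff distance $5\delta\sigma$ of a smooth closed $k$-manifold of reach at least $\sigma/3$. If $\sigma_1=0$, then $A$ is itself a closed topological $k$-manifold.

**Remark 1.** Conversely, take the normalized volume of a smooth, closed, connected submanifold of dimension $k\ge2$, and let $\delta\le1/2$. Conditions (a)–(c) hold with $\sigma_1=0$ for all small $\sigma_0$, with $M$ independent of $\sigma_0$. For fixed $\sigma_1>0$, they also hold almost surely for all sufficiently large i.i.d. samples.

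## 7. Concluding Remarks

For the Gaussian CTF, no manifold hypothesis is needed to interpret a limiting effective rank of at least two. Almost everywhere off the atoms, that limit is an integer and is the dimension of the measure. Corollary 1 cannot be strengthened to rectifiability, since there are unrectifiable measures that are asymptotically flat; see [3].

Several questions remain open. We do not know whether $\varrho_\infty(\Sigma)$ can converge to a number in $(1,2)$ on a set of non-atomic points of positive measure. By Theorem 3, almost all such points would have dimension zero. For the truncation kernel, we proved integrality when the normalized tensor converges, but not when only its spectrum does. The best factor in Theorem 4 lies between $1$ and $36$. Finally, the constants in Theorems 2 and 5 come from compactness, and explicit values would be needed to use Theorem 5 as a statistical test.
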